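\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Nearly sample-optimal recovery of wide one-hidden-layer neural networks, using a few randomly centered Gaussian components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many samples a polynomial-time algorithm needs to recover a one-hidden-layer sigmoid network whose width $K$ can be as large as the input dimension $d$. For standard Gaussian inputs, this number is predicted to exceed the statistical limit by a polynomial factor in $K$. We prove that there is no such gap for inputs from a balanced mixture of a few identity-covariance Gaussians. The means are assumed to be Gaussian and independent of the teacher, and the teacher has unit-norm, well-conditioned weights and bounded biases. Up to logarithmic factors, $dK^2$ binary labels, or $dK$ real labels with unit noise, are necessary and sufficient for a small constant average error in the weights. Two components suffice for every orthonormal teacher. For general teachers, the optimal error rate is attained up to logarithmic factors with three components if $K=d$, with a fourth component at the origin if the biases are bounded away from zero, and with $O(\log K)$ components in all cases. The algorithm diagonalizes a complex combination of moment matrices, and it tolerates noise much larger than the eigenvalue gaps.
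\end{abstract}

\begin{IEEEkeywords}
Gaussian mixture model, sample complexity, neural networks, specialization, tensor decomposition
\end{IEEEkeywords}

\section{Introduction}
A basic question in the theory of neural networks is how much data an efficient algorithm needs to find the hidden neurons. It is usually posed in the teacher-student setup, where an unknown network with $K$ neurons labels inputs in $\R^d$. The teacher has $dK$ weights. One would hope for a comparable number of samples, after accounting for the signal-to-noise ratio of the labels.

One line of work initializes the student by a tensor method and refines it by gradient descent \cite{JSA15,ZSJB17,FCL20}. Li, Zhang and Wang \cite{LZW22} brought this approach to Gaussian mixture inputs, and \cite{LZZ24} allowed general covariances. The guarantees in \cite{ZSJB17,FCL20,LZW22} are nearly linear in $d$ but lose large or unspecified factors in $K$. The method of \cite{LZW22} also uses the input density, and its sample complexity bound increases with the component means.

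A second line of work suggests that a loss in $K$ is unavoidable for standard Gaussian inputs. For wide committee machines, the individual neurons become statistically identifiable at about $dK$ samples, whereas message passing is predicted to need about $dK^2$ \cite{AMB18}; see also \cite{DKLM26}. The range in between is called the hard phase of specialization. When $K$ is proportional to $d$, the neurons likewise appear out of reach at $n\asymp d^2$ samples \cite{BCN25}, and gradient dynamics is predicted to need a higher power of the width \cite{ZBG26}.

It is therefore natural to ask whether the hard phase survives beyond standard Gaussian data. Random input shifts are known to help for targets of fixed intrinsic dimension \cite{CMM25}, and Hessians at many points identify a shallow network \cite{FVD21}. These results do not reach the statistical limit at large width. We show that a few mixture components do.

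\textbf{Contributions:} We consider sigmoid teachers with $K\le d$ unit-norm, well-conditioned neurons and bounded biases. The inputs follow an identity-covariance mixture.

1. \textbf{Two components give the optimal sample complexity for orthonormal teachers:} If the means are random and the weights of the components are comparable, one eigendecomposition reaches any fixed average error with the optimal number of samples, up to logarithmic factors (Theorems \ref{thm:two} and \ref{thm:lower}).

2. \textbf{The optimal error rate for non-orthogonal teachers:} We bound the error of a polynomial-time algorithm for arbitrary means (Theorem \ref{thm:main}). For random means, the bound is optimal in $d$, $K$ and $n$ up to logarithmic factors, in the three cases listed in the abstract (Corollary \ref{cor:random}). To our knowledge, no efficient method was known to attain this limit for a sigmoid network of width proportional to $d$.

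3. \textbf{A perturbation bound beyond the eigenvalue gap:} We control the eigenvectors of a noisy matrix pencil by a sum of inverse squared gaps times the \emph{entrywise} noise variance (Lemma \ref{lem:pencil}). For $K$ eigenvalues spread in the complex plane, that sum is nearly linear in $K$.

The algorithm is a variant of the pencil method of Jennrich and Harshman \cite{H70,LRA93}. Its usual analysis needs noise below the eigenvalue gaps \cite{GVX14}, and it is known to be unstable \cite{BBV19}. Merging two symmetric matrices into one complex matrix is classical \cite{BBM93}, and the benefit of asymmetric noise was shown in \cite{CCF21}. Our proof borrows the second-moment analysis of characteristic polynomials from \cite{BCG22}, and the multi-affinity of determinants in rank-one terms from \cite{MSS15}.

\textbf{Notations}: Bold letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\adj$ for the adjugate. The symbol $\top$ is the transpose, without conjugation. For $\bs a,\bs b\in\C^2$, let $\bs a\wedge\bs b=a_1b_2-a_2b_1$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on the parameters $\kappa,\bar\beta,s$ defined below.

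\section{Problem Formulation}
The input follows
\begin{equation}
\bs x\sim\sum_{l=1}^L\lambda_l\,\mathcal N(\bs\mu_l,\bs I_d),\qquad \lambda_{\min}=\min_l\lambda_l>0 .
\end{equation}
With $\phi(u)=1/(1+e^{-u})$, the output of the teacher is
\begin{equation}
H(\bs x)=\alpha\sum_{j=1}^K\phi(\bs w_j^\top\bs x+\beta_j),\qquad 2\le K\le d .
\end{equation}
The columns of $\bs W^*=[\bs w_1,\dots,\bs w_K]$ are unit vectors, its singular values lie in $[1/\kappa,\kappa]$, and $|\beta_j|\le\bar\beta$. We treat two label models together.
\begin{itemize}
\item \emph{Classification:} $\alpha=1/K$, $y\in\{0,1\}$ and $\Prob(y=1\mid\bs x)=H(\bs x)$. With zero biases, this is the model of \cite{LZW22}.
\item \emph{Regression:} $\alpha=1/\sqrt K$ and $y=H(\bs x)+\mathcal N(0,1)$. This is the soft committee machine.
\end{itemize}
In both models, $y-\E y$ has subgaussian norm at most $C$ within each component. For regression, this holds because $H$ is $\kappa$-Lipschitz. Given $n$ independent samples, the goal is an estimate $\wh{\bs W}$ with small error
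\begin{equation}
\err(\wh{\bs W})=\frac1K\min_{\bs P}\|\wh{\bs W}-\bs W^*\bs P\|_F^2 ,
\end{equation}
where $\bs P$ ranges over permutation matrices.

We say that the mixture has \emph{random means} if the $\bs\mu_l$ are independent $\mathcal N(\bs0,s^2\bs I_d)$ vectors, independent of the teacher, for a constant $s>0$. It is \emph{anchored} if $L\ge4$ and the last mean is replaced by $\bs0$.

The algorithms never use the means. We state the results for a learner that sees the component index of each sample. For random means the indices can be computed. The difference of two inputs is $\mathcal N(\bs0,2\bs I_d)$ within a component, and has variance at least $2+s^2$ per coordinate across components. Thresholding squared distances at $(2+s^2/2)d$ therefore groups all samples correctly, except with probability $n^2e^{-cd}$. An anchored component is recognized in the same way from $\|\bs x\|^2$.

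\section{Algorithm}
Each component shifts the neurons by different amounts. It therefore gives a different diagonal weighting of the same weight matrix.

\begin{definition}
For $\xi\sim\mathcal N(0,1)$, let
\[
c_{lj}=\E\phi''(\beta_j+\bs w_j^\top\bs\mu_l+\xi),\qquad k_{lj}=\E\phi'(\beta_j+\bs w_j^\top\bs\mu_l+\xi),
\]
\[
\bs Q_l=\sum_jc_{lj}\bs w_j\bs w_j^\top,\qquad \bs q_l=\sum_jk_{lj}\bs w_j .
\]
Since $|\phi''|\le\phi'\le1/4$, we have $|c_{lj}|\le k_{lj}\le1/4$.
\end{definition}

From a triple of samples $(\bs x_a,y_a)$, $a=0,1,2$, of one component, form
\begin{equation}\label{eq:stat}
\bs u=\frac{(y_1-y_2)(\bs x_1-\bs x_2)}{2\alpha},\qquad \bs X=\bs u\,(\bs x_1+\bs x_2-2\bs x_0)^\top .
\end{equation}
These are unbiased for $\bs q_l$ and $\bs Q_l$. The matrix $\bs X$ has rank at most one, and it is deliberately not symmetrized.

Let $m=\lfloor\lambda_{\min}n/24\rfloor$, and assume $m\ge2$. From each component that is used, take three disjoint batches of triples. Batches 1 and 3 contain $m$ triples each, and the size of batch 2 is an independent Poisson variable of mean $m$. Let $\wh{\bs Q}_l^{(b)}$ and $\wh{\bs q}_l^{(b)}$ be the sums of $\bs X$ and $\bs u$ over batch $b$, divided by $m$.

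\begin{algorithm}[h]
\caption{Complex Pencil Method ($L\ge3$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $K<d$, let $\bs U$ hold the top $K$ left singular vectors of $[\wh{\bs Q}^{(1)}_1,\dots,\wh{\bs Q}^{(1)}_L]$. If $K=d$, let $\bs U=\bs I_d$.
\STATE Set $\bs A=\bs U^\top(\wh{\bs Q}^{(2)}_1+\ii\wh{\bs Q}^{(2)}_2)\bs U$ and $\bs B=\bs U^\top\wh{\bs Q}^{(2)}_3\bs U$.
\STATE For each simple projective zero $\bs\theta$ of $\det(\theta_1\bs A+\theta_2\bs B)$, take a kernel vector $\bs v$ and set $\bs t=\bs U\bs v$.
\STATE For each such $\bs t$, output the normalized real part of
\[
\Big(\sum_{l\le3}\bs t^\top\wh{\bs q}^{(3)}_l\Big)\sum_{l\le3}\overline{\bs t^\top\wh{\bs Q}^{(3)}_l\bs t}\;\wh{\bs Q}^{(3)}_l\bs t .
\]
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Complex Eigenvector Method (orthonormal teacher, $L\ge2$)}\label{alg:two}
\begin{algorithmic}[1]
\STATE Set $\bs A=\wh{\bs Q}^{(2)}_1+\ii\wh{\bs Q}^{(2)}_2$, and select its $K$ eigenvalues of largest modulus, counted with multiplicity.
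\STATE For each, take an eigenvector $\bs v$ and output the normalized real part of $\overline{\bs v^\top\wh{\bs q}^{(3)}_1}\;\bs v$.
\end{algorithmic}
\end{algorithm}

Missing or undefined outputs are replaced by arbitrary unit vectors, so the error is always at most 4. Neither output changes when $\bs v$ is multiplied by a nonzero complex number. Both algorithms use $O(nd^2+Ld^3)$ arithmetic operations, with the standard convention that eigenvalue and singular value decompositions are exact and take cubic time.

\section{Theoretical results}
All bounds are expressed through
\begin{equation}
\eta^2=\frac{d}{\alpha^2m}.
\end{equation}
For constant $\lambda_{\min}$, this is of order $dK^2/n$ in classification and $dK/n$ in regression.

Theorem \ref{thm:main} holds for arbitrary means. It depends on how well the first three components separate the neurons, and on whether every neuron is visible in some component. Define
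\begin{equation}\label{eq:energy}
\bs c_j=(c_{1j}+\ii c_{2j},\,c_{3j})\in\C^2,\qquad \Xi_j=\sum_{i\ne j}\frac1{|\bs c_i\wedge\bs c_j|^2},\qquad \gamma=\min_j\max_l|c_{lj}| .
\end{equation}

\begin{thm}\label{thm:main}
For every $L\ge3$ and all fixed means, Algorithm \ref{alg:main} satisfies
\begin{equation}
\E\err(\wh{\bs W})\le\frac CK\sum_{j=1}^K\min\Big\{1,\frac{\eta^2\,\Xi_j}{K}\Big\}+\mathbf 1_{\{K<d\}}\frac{CL\eta^2\log^3m}{\gamma^2}.
\end{equation}
\end{thm}

In the next three statements, the teacher is fixed and the expectation also covers the means.

\begin{corollary}\label{cor:random}
For random means and $L\ge3$, Algorithm \ref{alg:main} satisfies $\E\err(\wh{\bs W})\le C\,\Gamma\,\eta^2\log^5m$, where
\begin{enumerate}
\item $\Gamma=1$ if $K=d$;
\item $\Gamma=L$ if the mixture is anchored and all $|\beta_j|\ge1/\bar\beta$;
\item $\Gamma=LK^{2/L}$ if the mixture is not anchored. This is $O(\log K)$ for $L=\lceil\log K\rceil+3$.
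\end{enumerate}
\end{corollary}

\begin{thm}\label{thm:two}
For random means, $L\ge2$ and orthonormal $\bs W^*$, Algorithm \ref{alg:two} satisfies $\E\err(\wh{\bs W})\le C\eta\log^4m$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $d$ exceed an absolute constant. Fix $2\le K\le d$, the biases, and a mixture with random means, anchored or not. For every estimator, even one that is given the means, some orthonormal teacher has
\begin{equation}
\E\err(\wh{\bs W})\ge c\min\Big\{1,\frac d{\alpha^2n}\Big\}.
\end{equation}
\end{thm}

\textbf{Remark 1:} For balanced mixtures with three, four or $\lceil\log K\rceil+3$ components, respectively, the three cases of Corollary \ref{cor:random} match Theorem \ref{thm:lower} up to logarithmic factors. In classification, the Frobenius error is then $K^{3/2}\sqrt{d/n}$ up to such factors, with no further requirement on $n$. The bound of \cite{LZW22} is $K^{5/2}\sqrt{d\log n/n}$, once $n/d$ exceeds an unspecified polynomial in $K$. In regression with $K=d$, the neurons are found from $d^2\,\mathrm{polylog}(d)$ samples, nearly one per weight.

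\textbf{Remark 2:} Complex coefficients are what make $\Xi_j$ small. If the $\bs c_j$ were real vectors of norm at most one, half of the lines they span would have a neighbor within angle $2\pi/K$. Those neurons would have $\Xi_j\ge K^2/(4\pi^2)$. In the complex plane, $K$ points can be $K^{-1/2}$ apart, and $\Xi_j$ is typically of order $K$ up to logarithms. Even so, when $K=d$ the noise has spectral norm about $\eta$, which is far above this spacing.

\textbf{Remark 3:} The error is an average, so a small fraction of the neurons may be missed. The biases are not estimated. Theorem \ref{thm:two} is nearly optimal for each fixed accuracy, but its rate is $\eta$ rather than $\eta^2$. We do not prove hardness for standard Gaussian inputs, and none of our results depends on the predictions cited in the introduction.

\section{Proofs}
We assume $\eta\le1$, since otherwise the upper bounds are trivial. Then $m\ge d$. The batches fit into the sample except with probability $Ce^{-cm}\le C\eta^2$ per component used. All upper bounds absorb this term, so we analyze the algorithms with an unlimited supply of samples.

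\subsection{The moment estimates}
\begin{lemma}\label{lem:mom}
For a triple from component $l$, we have $\E\bs X=\bs Q_l$ and $\E\bs u=\bs q_l$. For all complex $\bs T$ and $\bs a$,
\begin{equation}\label{eq:iso}
\E\Big|\sum_{a,b}T_{ab}X_{ab}\Big|^2\le\frac C{\alpha^2}\|\bs T\|_F^2,\qquad \E|\bs a^\top\bs u|^2\le\frac C{\alpha^2}\|\bs a\|^2 .
\end{equation}
Moreover, $\E\|\wh{\bs Q}^{(b)}_l-\bs Q_l\|^2\le C\eta^2\log^3m$ for each batch.
\end{lemma}
\begin{proof}
Write $\bs x_a=\bs\mu_l+\bs g_a$. Independence gives $\E\bs u=\E[y_1\bs g_1]/\alpha$ and $\E\bs X=\E[y_1(\bs g_1\bs g_1^\top-\bs I)]/\alpha$. Gaussian integration by parts turns these into $\bs q_l$ and $\bs Q_l$.

The vectors $\bs g=(\bs x_1-\bs x_2)/\sqrt2$ and $\bs g'=(\bs x_1+\bs x_2-2\bs x_0)/\sqrt6$ are independent standard Gaussians, and $\bs X=\sqrt3(y_1-y_2)\bs g\bs g'^\top/\alpha$. Now \eqref{eq:iso} follows from Cauchy--Schwarz and $\E|\bs g^\top\bs T\bs g'|^4\le C\|\bs T\|_F^4$.

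For independent centered $d\times d$ matrices $\bs S_i$, Tropp \cite{T16} shows that
\[
\E\Big\|\sum_i\bs S_i\Big\|^2\le Cv\log d+C\log^2d\;\E\max_i\|\bs S_i\|^2,
\]
where $v$ is the larger of $\|\sum_i\E\bs S_i\bs S_i^\top\|$ and $\|\sum_i\E\bs S_i^\top\bs S_i\|$. For $N$ copies of $\bs X-\bs Q_l$, \eqref{eq:iso} gives $v\le CNd/\alpha^2$. Subgaussian tails bound the expected maximum by $C\alpha^{-2}\log(N+2)\,(d+\log(N+2))^2$. Taking $N=m\ge d$ proves the last claim for batches 1 and 3. For batch 2, condition on $N$, and add $\E(N/m-1)^2\|\bs Q_l\|^2\le C/m$.
\end{proof}

\subsection{Determinants and pencils}
Call a random complex $p\times p$ matrix $\wh{\bs N}$ a \emph{Poisson matrix of level $\sigma$} if it is a fixed matrix plus the sum of the points of a Poisson process of matrices of rank at most one. We require the intensity $\Lambda$ to be finite, to have all moments, and to satisfy
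\begin{equation}\label{eq:level}
\int\Big|\sum_{a,b}T_{ab}X_{ab}\Big|^2d\Lambda(\bs X)\le\sigma^2\|\bs T\|_F^2\quad\text{for all complex }\bs T .
\end{equation}
By \eqref{eq:iso}, $\wh{\bs Q}^{(2)}_l$ is a Poisson matrix of level $C\eta/\sqrt d$.

\begin{lemma}\label{lem:det}
Let $\wh{\bs N}$ be a Poisson matrix of level $\sigma$ with invertible mean $\bs N$. Put $\bs G=\bs N^{-1}$, and suppose that $\varepsilon=\sigma\|\bs G\|_F\le1/2$. Then, for every $\bs a\in\C^p$,
\[
\E\Big|\frac{\det\wh{\bs N}}{\det\bs N}-1\Big|^2\le2\varepsilon^2,\qquad
\E\Big\|\bs a^\top\Big(\frac{\adj\wh{\bs N}}{\det\bs N}-\bs G\Big)\Big\|^2\le4\varepsilon^2\|\bs a^\top\bs G\|^2 .
\]
\end{lemma}
\begin{proof}
Let $F$ be a linear combination of minors, and let $F^{(k)}$ be its $k$-th derivative. Since $F$ is affine along every rank-one direction, for rank-one $\bs X_i$ we have
\[
F\Big(\bs M+\sum_i\bs X_i\Big)=\sum_{\mathcal S}F^{(|\mathcal S|)}(\bs M)[\bs X_i:i\in\mathcal S],
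\]
where $\mathcal S$ ranges over all subsets of the indices. For a Poisson process, the expected sum of a function over ordered $k$-tuples of distinct points is its integral against $\Lambda^k$ \cite[Thm.~4.4]{LP17}. The expectation of the last display is thus a Taylor expansion, and $\E F(\wh{\bs N})=F(\bs N)$.

The $k$-fold difference of $F(\wh{\bs N})$ under adding the points $\bs X_1,\dots,\bs X_k$ is $F^{(k)}(\wh{\bs N})[\bs X_1,\dots,\bs X_k]$. This is again a combination of minors of $\wh{\bs N}$, so its mean is its value at $\bs N$. The Fock space identity \cite[Thm.~18.6]{LP17} expresses the variance through these mean differences:
\[
\E|F(\wh{\bs N})-F(\bs N)|^2=\sum_{k\ge1}\frac1{k!}\int\big|F^{(k)}(\bs N)[\bs X_1,\dots,\bs X_k]\big|^2d\Lambda^k .
\]
Applying \eqref{eq:level} in each variable bounds the $k$-th integral by
\[
\sigma^{2k}\sum_{a_1,\dots,a_k}\sum_{b_1,\dots,b_k}\big|F^{(k)}(\bs N)[\bs e_{a_1}\bs e_{b_1}^\top,\dots,\bs e_{a_k}\bs e_{b_k}^\top]\big|^2 .
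\]

For $F=\det(\cdot)/\det\bs N$, this derivative is the $k\times k$ determinant $\det(G_{b_ra_t})_{r,t}$. By the Cauchy--Binet formula and Hadamard's inequality, the sum over the $a$'s is at most $k!\prod_r\|\bs e_{b_r}^\top\bs G\|^2$. Summing over the $b$'s gives $k!\|\bs G\|_F^{2k}$. The variance is therefore at most $\sum_{k\ge1}\varepsilon^{2k}\le2\varepsilon^2$.

Next, $\bs a^\top\adj(\cdot)\bs e_{a_0}$ is the derivative of the determinant in the direction $\bs e_{a_0}\bs a^\top$. The same computation applies, with one extra row $\bs a^\top\bs G$ and one extra column index $a_0$. Summing also over $a_0$ gives $\|\bs a^\top\bs G\|^2\sum_{k\ge1}(k+1)\varepsilon^{2k}\le4\varepsilon^2\|\bs a^\top\bs G\|^2$.
\end{proof}

\begin{lemma}\label{lem:pencil}
Let $p\ge2$, and let $\bs V\in\R^{p\times p}$ have singular values in $[1/(2\kappa),\kappa]$. Let $\bs k\in[-1,1]^p$, and let $\bs c_1,\dots,\bs c_p\in\C^2$ have norm at most 2, with $\Xi_j$ as in \eqref{eq:energy}. Suppose that for each $\bs\theta\in\C^2$, the matrix $\wh{\bs N}(\bs\theta)=\theta_1\bs A+\theta_2\bs B$ is a Poisson matrix of level $\sigma\|\bs\theta\|$ with mean
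\[
\bs N(\bs\theta)=\bs V\diag(\bs\theta^\top\bs c_i)\bs V^\top .
\]
Then for each $j$ there is a random variable $Z_j\in[0,1]$ with $\E Z_j^2\le C\min\{1,\sigma^2\Xi_j\}$ and the following property. If $Z_j<1/10$, then $\det\wh{\bs N}$ has a simple projective zero whose kernel is spanned by a vector $\bs v$ with
\begin{equation}\label{eq:good}
\bs V^\top\bs v=\bs e_j+\bs\rho,\qquad\rho_j=0,\qquad\|\bs\rho\|+|\bs k^\top\bs\rho|\le2Z_j\|\bs c_j\| .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\sigma^2\Xi_j$ is below a small constant, since otherwise $Z_j=1$ works. Write $\bs c_j=(a,b)$, and set
\[
\bs\theta(z)=\frac{(b,-a)+z(\bar a,\bar b)}{\|\bs c_j\|},\qquad\delta_i(z)=\bs\theta(z)^\top\bs c_i,\qquad S=\|\bs c_j\|\sqrt{\Xi_j},\qquad r=\frac1{4S}.
\]
Then $\delta_j(z)=z\|\bs c_j\|$ and $\sum_{i\ne j}|\delta_i(0)|^{-2}=S^2$. Since $|\delta_i(0)|\le2$, we have $r\le1/2$. For $|z|\le r$ and $i\neq j$,
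\[
|\delta_i(z)-\delta_i(0)|\le2r\le|\delta_i(0)|/2 .
\]
On the circle $|z|=r$, it follows that
\begin{equation}\label{eq:circle}
\sum_i|\delta_i|^{-2}\le32\,\Xi_j,\qquad\sum_{i\ne j}|\delta_j/\delta_i|^2\le\|\bs c_j\|^2/4 .
\end{equation}
Hence Lemma \ref{lem:det} applies at each point of the circle, with $\varepsilon^2\le C\sigma^2\Xi_j$.

With all matrices evaluated at $\bs\theta(z)$, define
\[
\psi(z)=\frac zr\,\frac{\det\wh{\bs N}}{\det\bs N},\qquad
\bs f(z)=\frac{\delta_j(z)}{\det\bs N}\,\bs V^\top(\adj\wh{\bs N})\bs V\bs e_j .
\]
The only zero of $\det\bs N$ in $|z|\le r$ is the simple zero at the origin, so both functions are holomorphic on that disc. Without noise, they would equal $z/r$ and $\bs e_j$. Apply Lemma \ref{lem:det} to the vector $\bs V\bs a$, using $(\bs V\bs a)^\top\bs N^{-1}=\bs a^\top\diag(1/\delta_i)\bs V^{-1}$. On the circle we obtain
\[
\E|\psi-z/r|^2\le C\sigma^2\Xi_j,\qquad
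\E|\bs a^\top(\bs f-\bs e_j)|^2\le C\sigma^2\Xi_j\sum_i|a_i|^2|\delta_j/\delta_i|^2 .
\]

Let $\bs f_-=\bs f-f_j\bs e_j$, and put
\[
D(z)=|\psi-z/r|+|f_j-1|+\frac{\|\bs f_-\|+|\bs k^\top\bs f_-|}{\|\bs c_j\|},\qquad Z_j=\min\Big\{1,\sup_{|z|\le r/2}D(z)\Big\}.
\]
Take $\bs a=\bs e_1,\dots,\bs e_p$ and $\bs a=\bs k-k_j\bs e_j$. By \eqref{eq:circle}, $\E D(z)^2\le C\sigma^2\Xi_j$ on the circle. Cauchy's integral formula bounds $Z_j$ by twice the average of $D$ over the circle. This proves the bound on $\E Z_j^2$.

Suppose that $Z_j<1/10$. By Rouch\'e's theorem on $|z|=r/2$, the function $\psi$ has exactly one zero $\hat z$ inside, counted with multiplicity. So $\hat z$ is a simple zero of $\det\wh{\bs N}$, and the kernel there is one-dimensional. The vector $\bs v=\bs V^{-\top}\bs f(\hat z)/f_j(\hat z)$ lies in the range of $\adj\wh{\bs N}$, hence in that kernel. It satisfies \eqref{eq:good} because $|f_j(\hat z)|>9/10$.
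\end{proof}

When $Z_j<1/10$, \eqref{eq:good} gives $\|\bs\rho\|\le2/5$. Different such indices $j$ therefore give non-parallel vectors and different zeros.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{The subspace.} Let $K<d$. Put $\bs M=[\bs Q_1,\dots,\bs Q_L]$, and let $\bs E$ be its estimation error in line 1. Since $\bs M\bs M^\top\succeq\kappa^{-2}\gamma^2\bs W^*\bs W^{*\top}$, the $K$-th singular value of $\bs M$ is at least $\gamma/\kappa^2$. As $\bs M$ has rank at most $K$, we also have $\|(\bs I-\bs U\bs U^\top)\bs M\|\le2\|\bs E\|$.

If $\|\bs E\|\le\gamma/(4\kappa^2)$, every unit vector in the range of $\bs W^*$ is thus within $1/2$ of the range of $\bs U$. Then $\bs V=\bs U^\top\bs W^*$ has singular values in $[1/(2\kappa),\kappa]$. By Lemma \ref{lem:mom} and Markov's inequality, this fails with probability at most $CL\eta^2\log^3m/\gamma^2$. If $K=d$, it always holds. Condition on such a $\bs U$.

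\emph{The pencil.} Lemma \ref{lem:pencil} applies with $p=K$, $\sigma^2=C\eta^2/d$ and $k_j=\sum_{l\le3}k_{lj}$. Note that $\|\bs c_j\|\le k_j\le1$. Suppose $Z_j<1/10$, and scale $\bs v$ as in \eqref{eq:good}. Then $\bs t=\bs U\bs v$ satisfies $\|\bs t\|\le C$ and $\bs W^{*\top}\bs t=\bs e_j+\bs\rho$.

\emph{The output.} Batch 3 is independent of $\bs t$. By \eqref{eq:iso}, the quantity
\[
\zeta=\sum_{l\le3}\Big(\|(\wh{\bs Q}^{(3)}_l-\bs Q_l)\bs t\|+|\bs t^\top(\wh{\bs q}^{(3)}_l-\bs q_l)|\Big)
\]
has conditional second moment at most $C\eta^2$. With $\Delta=Z_j\|\bs c_j\|+\zeta$, we get
\[
\wh{\bs Q}^{(3)}_l\bs t=c_{lj}\bs w_j+O(\Delta),\qquad
\bs t^\top\wh{\bs Q}^{(3)}_l\bs t=c_{lj}+O(\Delta),\qquad
\sum_{l\le3}\bs t^\top\wh{\bs q}^{(3)}_l=k_j+O(\Delta).
\]
If $\Delta\le c\|\bs c_j\|$, the vector in line 4 equals $k_j\|\bs c_j\|^2\big(\bs w_j+O(\Delta/\|\bs c_j\|)\big)$. Its normalized real part is then within $C\Delta/\|\bs c_j\|$ of $\bs w_j$. For larger $\Delta$, the same bound is trivial.

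Match these outputs with their neurons, and match the remaining outputs arbitrarily. Since $\Prob(Z_j\ge1/10)\le100\,\E Z_j^2$, the expected squared error of neuron $j$ is at most
\[
C\min\{1,\sigma^2\Xi_j\}+C\min\{1,\eta^2/\|\bs c_j\|^2\}.
\]
Finally, $\sigma^2\le C\eta^2/K$, and $|\bs c_i\wedge\bs c_j|\le\|\bs c_j\|$ gives $\|\bs c_j\|^{-2}\le2\Xi_j/K$. Averaging over $j$ completes the proof.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:random}}
Write $z_j=c_{1j}+\ii c_{2j}$.

\begin{lemma}\label{lem:ball}
For the Gaussian means, all $i\ne j$ and $0<r\le1/2$,
\[
\Prob(|c_{lj}|\le r)\le Cr,\qquad
\Prob(|z_i-z_j|\le r)\le Cr^2\log^2\tfrac1r,\qquad
\Prob(|\bs c_i\wedge\bs c_j|\le r)\le Cr^2\log^4\tfrac1r .
\]
\end{lemma}
\begin{proof}
Let $h(b)=\E\phi''(b+\xi)$. The pair $(\beta_i+\bs w_i^\top\bs\mu_l,\ \beta_j+\bs w_j^\top\bs\mu_l)$ is Gaussian, with bounded mean and covariance eigenvalues in $[s^2/\kappa^2,2s^2]$. Its density is at most $C$ times that of $\mathcal N(\bs0,4s^2\bs I_2)$, and the pairs are independent over $l$. At the cost of a constant, we may therefore replace the at most six coefficients involved by independent copies of $Y=h(b)$, where $b\sim\mathcal N(0,4s^2)$.

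Up to a constant factor, $e^{b^2/2}h'(b)=\int e^{bu}\phi'''(u)e^{-u^2/2}du$. The function $\phi'''=\phi'(1-6\phi+6\phi^2)$ changes sign twice. By Descartes' rule for Laplace transforms \cite[Part V]{PS76}, $h'$ has at most two real zeros, counted with multiplicity. Since $h$ is odd, nonzero and vanishes at infinity, its critical points are exactly one maximum and one minimum, both nondegenerate. Let their values be $\pm h_*$. Dominated convergence also gives $e^{|b|}h'(b)\to e^{1/2}$ as $|b|\to\infty$. Changing variables on the three monotone pieces of $h$ now shows that $Y$ has density at most
\[
C(h_*-|y|)^{-1/2},\qquad |y|<h_* .
\]
This proves the first claim.

Discard the event that some copy has $h_*-|Y|\le r^4$, which has probability $O(r^2)$. The remaining subdensity has squared $L^2$ norm $O(\log(1/r))$. By Cauchy--Schwarz, for two such truncated copies and fixed $a,a'\ne0$, the event $|a'Y-aY'|\le r$ has probability at most
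\[
\frac{Cr\log(1/r)}{\sqrt{|aa'|}} .
\]
Applying this to the real and imaginary parts of $z_i-z_j$, with $a=a'=1$, proves the second claim.

For the third claim, condition on $(a,a')=(c_{3i},c_{3j})$. The real and imaginary parts of $\bs c_i\wedge\bs c_j$ are then independent and of the form $a'Y-aY'$. This gives the bound $Cr^2\log^2(1/r)/|aa'|$. Discard the event $\min\{|a|,|a'|\}\le r^2$, of probability $O(r^2)$, and use $\E[|Y|^{-1};\,|Y|>r^2]\le C\log(1/r)$.
\end{proof}

If $T\ge0$ satisfies $\Prob(T\le r)\le Cr^2\log^q(1/r)$ for $r\le1/2$, then integration gives
\begin{equation}\label{eq:int}
\E\min\{1,t/T^2\}\le Ct\log^{q+1}m\qquad\text{for all }t\ge1/m .
\end{equation}
Apply this to each term of $\Xi_j$, with $t=\eta^2/K\ge1/m$. The first term in Theorem \ref{thm:main} then has mean at most $C\eta^2\log^5m$. This proves case 1.

In case 2, $\gamma\ge\min_j|h(\beta_j)|\ge c$, because $h$ vanishes only at zero. In case 3, independence over $l$ gives $\Prob(\gamma\le r)\le K(Cr)^L$. Since $L\ge3$, integration yields $\E\gamma^{-2}\le CK^{2/L}$.\hfill$\square$

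\subsection{Proof of Theorem \ref{thm:two}}
Complete $\bs W^*$ to an orthogonal matrix $\bs V$, and set $z_i=k_{1i}=0$ for $i>K$. Apply Lemma \ref{lem:pencil} with $p=d$, $\bs B=\bs I_d$, $\bs c_i=(z_i,1)$, $k_i=k_{1i}$ and $\sigma^2=C\eta^2/d$. For $j\le K$, we now have
\[
\Xi_j=\sum_{i\le K,\ i\ne j}|z_i-z_j|^{-2}+(d-K)|z_j|^{-2}.
\]
Lemma \ref{lem:ball} gives $\Prob(|z_j|\le r)\le Cr^2$, and so $\E|z_j|^{-1}\le C$. Together with \eqref{eq:int}, it also gives $\E Z_j^2\le C\eta^2\log^3m$.

\emph{Selection of eigenvalues.} Let $\bs E=\bs A-\bs Q_1-\ii\bs Q_2$ and $R=\|\bs E\|+\eta$. By Lemma \ref{lem:mom}, the mean of $R$ is at most $C\eta\log^{3/2}m$ for all fixed means. Call $j\le K$ \emph{good} if $Z_j<1/10$ and $|z_j|\ge8R$. Let $J$ be the number of the other $j\le K$. Then
\[
\E J\le\sum_{j\le K}\big(100\,\E Z_j^2+8\,\E[R/|z_j|]\big)\le CK\eta\log^3m .
\]

For good $j$, let $\hat z_j$ be the eigenvalue of the vector $\bs v$ in \eqref{eq:good}. Multiplying $\bs A\bs v=\hat z_j\bs v$ by $\bs w_j^\top$ gives $|\hat z_j-z_j|=|\bs w_j^\top\bs E\bs v|\le2R$. Hence $|\hat z_j|\ge6R$, and
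\[
\log(1+|z_j|/R)-\log(|\hat z_j|/R)\le4R/|z_j| .
\]
The singular values of $\bs A$ exceed those of $\bs Q_1+\ii\bs Q_2$, namely the $|z_i|$, by at most $R$. Weyl's majorant theorem \cite[Thm.~II.3.6]{B97} says that the sum of $\log^+(|\cdot|/R)$ over the eigenvalues is at most the same sum over the singular values. Thus
\[
\sum_{\hat z}\log^+(|\hat z|/R)\le\sum_{j\le K}\log(1+|z_j|/R),
\]
where $\hat z$ runs over all eigenvalues of $\bs A$.

Subtract the terms of the good indices, and use $R\ge m^{-1/2}$. The number of remaining eigenvalues of modulus at least $eR$ is at most
\[
4R\sum_{j\le K}|z_j|^{-1}+CJ\log m .
\]
Line 1 omits at most this many good eigenvalues. So the expected number of neurons that are omitted or not good is at most $CK\eta\log^4m$.

\emph{The output.} For a selected good $j$, \eqref{eq:good} gives $\bs v=\bs w_j+O(Z_j)$ and $\bs v^\top\wh{\bs q}^{(3)}_1=k_{1j}+O(Z_j+\zeta)$. Here $\zeta=|\bs v^\top(\wh{\bs q}^{(3)}_1-\bs q_1)|$ has conditional second moment at most $C\eta^2$. The distance of the output from $\bs w_j$ is at most $\min\{2,\,C(Z_j+\zeta)/k_{1j}\}$, so its square is at most $C(Z_j+\zeta)/k_{1j}$. Since $\phi'(u)\ge e^{-|u|}/4$, we have $\E k_{1j}^{-2}\le C$. By Cauchy--Schwarz, such an index contributes at most $C\eta\log^{3/2}m$ in expectation. Summing over $j$ and dividing by $K$ proves the theorem.\hfill$\square$

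\subsection{Proof of Theorem \ref{thm:lower}}
Let $K'=\min\{K,\lfloor d/2\rfloor\}\ge K/3$. Let $\bs O=[\bs o_1,\dots,\bs o_{K'}]$ consist of the first $K'$ columns of a uniformly random rotation of the last $\lceil d/2\rceil$ coordinates. Fix $\omega\in(0,1]$, and rotate each plane $(\bs e_j,\bs o_j)$ by the angle $\omega$. Take $\bs W^*$ to be the image of $\bs W_0=[\bs e_1,\dots,\bs e_K]$ under this rotation. It is orthonormal, and $\|\bs W^*-\bs W_0\|\le\omega$.

\emph{Information per sample.} Let $H_0$ be the network with weights $\bs W_0$ and the same biases. After averaging over its mean, each component is $\mathcal N(\bs0,(1+s^2)\bs I_d)$ or $\mathcal N(\bs0,\bs I_d)$. Under either law, $H-H_0$ has mean zero. Moreover,
\[
\|\nabla(H-H_0)(\bs x)\|\le\alpha\big(\omega\sqrt K+\|(\bs W^*-\bs W_0)^\top\bs x\|\big).
\]
The Gaussian $L^4$ Poincar\'e inequality gives $\|H-H_0\|_{L^4}\le C\alpha\omega\sqrt K$.

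In regression, the Kullback--Leibler divergence between the two label laws at $\bs x$ is $(H-H_0)^2/2$. In classification, it is at most $(H-H_0)^2/(H_0(1-H_0))$. By convexity,
\[
\frac1{H_0(1-H_0)}\le\frac1K\sum_j\big(2+2\cosh(x_j+\beta_j)\big),
\]
and the right side is bounded in $L^2$. In both models, the mean divergence is therefore at most $C\alpha^2\omega^2K$. The inputs, means and component indices are independent of $\bs O$. Hence the mutual information between $\bs O$ and all observations is $I\le Cn\alpha^2\omega^2K$.

\emph{Fano's inequality.} One block of $\bs W^*$ equals $\bs O\sin\omega$. For a fixed matrix $\bs O_0$, the event $\|\bs O-\bs O_0\|_F^2\le K'/4$ forces $\bs O_0\ne\bs0$ and
\[
\langle\bs O,\bs O_0\rangle/\|\bs O_0\|_F\ge\sqrt{3K'}/2 .
\]
The left side is centered and 1-Lipschitz in the random rotation. By concentration on the rotation group \cite[Ch.~5]{M19}, it exceeds $t$ with probability at most $e^{-cdt^2}$. Thus, for each fixed estimate, the event $K\err(\wh{\bs W})\le(K'/4)\sin^2\omega$ has prior probability at most $K!\,e^{-cdK}$. For large $d$, this is at most $e^{-c'dK}$, with an absolute constant $c'>0$.

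By Fano's inequality, any estimator achieves this event with probability at most $(I+\log2)/(c'dK)$. This is at most $1/2$ if $\omega^2$ is a small constant multiple of $\min\{1,d/(\alpha^2n)\}$. The expected error under the prior is then at least $c\omega^2$, and the same holds for some fixed teacher.\hfill$\square$

\section{Conclusion}
For well-conditioned sigmoid teachers with $K\le d$ unit-norm neurons, a few randomly centered Gaussian components allow polynomial-time recovery at the statistical limit, up to logarithmic factors. For orthonormal teachers and fixed accuracy, two components are enough. The means give each neuron a position in the complex plane, where the eigenvectors remain stable under noise far above their eigenvalue gaps. It remains open whether a constant number of components suffices for non-orthogonal, bias-free teachers with $K<d$, and whether gradient descent can make the same use of the means.

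\end{document}
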